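# A short proof of the adaptivity gap for batch active search

Claude

*Autonomous unpublished manuscript*

## 1 Proof of Theorem 1

Jiang et al. [2] showed that, on some active search instances with budget $T$, querying in batches of size $b$ loses a factor of $\Omega(b/\log T)$. We prove their theorem in the following stronger form. Logarithms are to base 2 unless marked otherwise.

**Theorem 1.** *For every budget $T\ge 2$ there is an active search instance on which, for all batch sizes $1\le b\le T$,*

$$\frac{\mathrm{OPT}_1}{\mathrm{OPT}_b}\ \ge\ \frac{b}{4\log(b+1)}\ \ge\ \frac{b}{8\log T}.$$

*Here $\mathrm{OPT}_b$ is the largest expected number of targets that a policy with batch size $b$ can find.*

The model is that of [2]. An instance is a finite set of at least $T$ points with a known joint distribution of binary labels. The positive points are the targets. A policy runs for $t=\lceil T/b\rceil$ iterations. In each, it selects $b$ new points and then sees their labels, with the last batch shortened if necessary so that $T$ points are queried in all. Its utility $u$ is the number of positives queried. A randomized policy is a mixture of deterministic ones, so we consider only deterministic policies.

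*Proof.* The points of our instance are the nonempty binary strings of length at most $T$. Draw a secret string $s=s_1\cdots s_T$ uniformly from $\{0,1\}^T$. A point is positive exactly when it is a prefix of $s$, where every string counts as a prefix of itself. The positives thus form a random path down a binary tree, as in Figure 1.

```
                  .
          /               \
        [0]                1
      /     \           /     \
    00      [01]      10       11
   /  \     /  \     /  \     /  \
 000  001 010 [011] 100 101  110 111
```

Figure 1: The instance for $T=3$. Brackets mark the positives when $s=011$.

**A lower bound for sequential policies.**

**Lemma 1.** $\mathrm{OPT}_1\ge T/2$.

*Proof.* At step $i$, knowing $s_1,\dots,s_{i-1}$, query the string $s_1\cdots s_{i-1}1$. Its label is $s_i$, so the policy can continue in the same way. The expected utility is $\mathbb E[s_1+\dots+s_T]=T/2$. □

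**An upper bound for batch policies.**

**Lemma 2.** $\mathrm{OPT}_b\le t\log(b+1)$.

Fix an optimal policy with batch size $b$. A *trace* $\mathcal D$ is the full list of batches and labels that this policy produces for some value of $s$. We show that there are few traces, and that a trace with many positives is unlikely.

**Lemma 3.** *There are at most $(b+1)^t$ traces.*

*Proof.* A batch either has no positive point or has a longest positive point $x$. In the second case, its positives are exactly its members that are prefixes of $x$. A given batch therefore has at most $b+1$ possible labelings. Each of the $t$ batches is determined by the labels seen before it, so the bound follows. □

**Lemma 4.** *Every trace $\mathcal D$ satisfies $\Pr(\mathcal D)\le 2^{-u(\mathcal D)}$.*

*Proof.* This is trivial if $u(\mathcal D)=0$. Otherwise, the positives in $\mathcal D$ have distinct nonzero lengths, so one of them, $x$, has length at least $u(\mathcal D)$. The trace can occur only if $s$ begins with the fixed string $x$, which has probability $2^{-|x|}\le 2^{-u(\mathcal D)}$. □

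*Proof of Lemma 2.* Jensen's inequality, Lemma 4, and Lemma 3 give, in that order,

$$2^{\mathbb E[u]}\ \le\ \mathbb E[2^u]\ =\ \sum_{\mathcal D}\Pr(\mathcal D)\,2^{u(\mathcal D)}\ \le\ \sum_{\mathcal D}1\ \le\ (b+1)^t. \tag{1}$$

Taking logarithms proves the lemma. □

Since $t\le 2T/b$ and $b+1\le T^2$, Lemmas 1 and 2 yield

$$\frac{\mathrm{OPT}_1}{\mathrm{OPT}_b}\ \ge\ \frac{T}{2t\log(b+1)}\ \ge\ \frac{b}{4\log(b+1)}\ \ge\ \frac{b}{8\log T}.$$

This proves Theorem 1. □

The idea of hiding a path in a binary tree comes from Jiang et al. [2], whose proof is the only earlier one we know of. Their tree nodes have independent biased labels, which encode the route to a clump of positives. Their analysis takes nine lemmas. It reorders tree and clump queries, bounds posterior probabilities after failed clump queries, and applies a tail bound to the progress of each batch. In our instance the path itself is the set of targets. Each target found then requires learning a bit of $s$, and (1) replaces all three steps.

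Counting outcomes is the classical method for decision tree lower bounds. The count $b+1$ is familiar from parallel search in a sorted table; see Snir [5] for that problem. Recovering a secret letter by letter from prefix tests is folklore. It is also known in other models that a round of parallel guesses extends a hidden prefix by only logarithmically many letters. Pankratov and Alistarh [4] prove such a bound for speculative decoding, and Liu [3] uses one for parallel optimization. Our proofs do not rely on these results.

## 2 Proof of Proposition 1

The remaining two sections are not needed for Theorem 1. They determine the worst-case gap asymptotically. First, the same counting argument removes the logarithm altogether if we enlarge the alphabet.

**Proposition 1.** *For all $1\le b\le T$ there is an instance with*

$$\frac{\mathrm{OPT}_1}{\mathrm{OPT}_b}\ \ge\ (1-o(1))\,\frac{T}{t},$$

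*where the $o(1)$ term depends only on $b$ and tends to zero as $b\to\infty$. The quantity $T/t$ equals $b$ when $b$ divides $T$, and is always at least $b/2$.*

*Proof.* We may assume that $b$ is large. Consider strings over an alphabet of $d$ letters. The instance has one point for each string of length $1,\dots,h-1$, and a clump of $T$ points for each string of length $h$. Draw a string $s$ of length $h$ uniformly at random. A point is positive exactly when its string is a prefix of $s$.

**Choice of parameters.** Let $d=\lceil b/\log b\rceil$ and $h=3t$.

**A lower bound for sequential policies.** Starting from the empty string, try the one-letter extensions of the known prefix until one is positive, and repeat. Once $s$ is found, spend the remaining budget on its clump. At most $dh$ queries are negative. Since $t\le 2T/b$,

$$\mathrm{OPT}_1\ \ge\ T-3dt\ \ge\ (1-6d/b)\,T\ =\ (1-o(1))\,T. \tag{2}$$

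**An upper bound for batch policies.** Fix an optimal batch policy. Lemma 3 still holds, because any longest positive point of a batch determines all the labels in that batch.

Let $v=\min(u,h)$. A trace with $v\ge1$ contains a positive of length at least $v$: either it contains a positive clump point, or its positives have distinct lengths. Hence $\Pr(\mathcal D)\le d^{-v(\mathcal D)}$ for every trace, and summing as in (1) gives $\mathbb E[d^v]\le(b+1)^t$. By the inequalities of Jensen and Markov,

$$\mathbb E[v]\le t\log_d(b+1),\qquad \Pr(v=h)\le\Big(\frac{b+1}{d^3}\Big)^t\le\frac{b+1}{d^3},$$

where the last step uses $d^3\ge b+1$. We have $u=v$ unless $v=h$, and always $u\le T\le tb$. Therefore

$$\mathrm{OPT}_b\ \le\ t\left(\log_d(b+1)+\frac{b(b+1)}{d^3}\right)\ =\ (1+o(1))\,t. \tag{3}$$

Dividing (2) by (3) completes the proof. □

The clumps are borrowed from [2]. The device of a small secret that locates many targets appears earlier, in the hardness proof of Jiang et al. [1].

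## 3 Proof of Proposition 2

The following bound matches Proposition 1.

**Proposition 2.** *Every instance satisfies $\mathrm{OPT}_1\le b\cdot\mathrm{OPT}_b$ for all $1\le b\le T$.*

*Proof.* Let $\pi$ be an optimal sequential policy, extended to histories of probability zero by choosing any new point. Let $x_1,\dots,x_T$ be the points it queries under the true labels. We describe a batch policy that maintains a counter $m$, initially zero, such that it has identified and queried $x_1,\dots,x_m$.

In an iteration with $c\le b$ queries, list the next $c$ points that $\pi$ would choose after step $m$ if all further labels were negative. Query the listed points that have not been queried before, and fill the batch with arbitrary new points. The labels of all listed points are now known. The list agrees with $x_{m+1},x_{m+2},\dots$ up to and including its first positive, or in full if it has none. Advance $m$ to that first positive, or by $c$ if there is none. The counter never exceeds the budget spent, so we never simulate $\pi$ beyond step $T$.

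Let $k$ be the number of iterations whose list contains a positive. At the end, $x_1,\dots,x_m$ include exactly $k$ positives, so the batch policy has utility at least $k$. In each of those $k$ iterations, the counter falls at most $b-1$ further behind the budget spent. In the other iterations it keeps pace. Thus $T-m\le k(b-1)$, and the utility of $\pi$ is at most

$$k+(T-m)\le kb.$$

Taking expectations proves the claim. □

This batch policy is a form of the sequential simulation with a pessimistic oracle proposed in [2]. Together, Propositions 1 and 2 show that the worst-case ratio $\mathrm{OPT}_1/\mathrm{OPT}_b$ is $\Theta(b)$, uniformly in $T\ge b$, and is $(1-o(1))\,b$ when $b$ divides $T$.
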